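# Bayesian synthetic likelihood with incompatible summaries: how the number of simulations selects the limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian synthetic likelihood estimates the mean and covariance of a summary statistic from $m$ simulated datasets of size $n$, often using a diagonal or shrunken covariance. Existing theory asks only that $m\to\infty$. We show that when the model cannot reproduce the observed summaries, $m$ helps determine which parameter is estimated. There are three contributions. The first identifies the limit of the posterior for $m\ll n$, $m\asymp n$ and $m\gg n$, without assuming Gaussian summaries. For $m\ll n$ the quadratic loss is replaced by a norm, which gives least absolute deviations for uncorrelated summaries and a diagonal covariance. The second gives sharp conditions for recovering the idealized posterior. The threshold is $m\gg n$ for the full covariance, but $m\gg n^{3/2}$ for a working covariance unless an explicit gradient vanishes. With Gaussian summaries, the full covariance and $m\ll n$, the posterior has width $(mn)^{-1/4}$. The third shows that importance sampling with $M$ draws can have different limits for $\log M\ll m$ and $\log M\gg m$.

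## 1 Introduction

Bayesian synthetic likelihood (BSL; Wood, 2010; Price et al., 2018) replaces an intractable likelihood by a normal density fitted to $m$ simulated summaries. Frazier et al. (2023) study its posterior with a general working covariance. They assume that the model is *compatible*, meaning that some parameter value reproduces the limit of the observed summaries. They conclude that $m$ may diverge at any rate, and that a cheap working covariance affects the spread of the posterior but not its limit point. We ask what becomes of these two conclusions without compatibility.

Our first contribution is a large deviation theorem for the BSL posterior. An incompatible model is rewarded for simulations that overestimate the variance, and unless $m\gg n$ these rare simulations dominate the expected likelihood. They change the loss being minimized, in a way that depends on the working covariance. In a location example, the limit moves from the mean of the summaries to their median as $m/n$ decreases.

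The second contribution is a pair of Bernstein–von Mises theorems. They measure the displacement and the loss of precision caused by simulation, and give the thresholds $n^{3/2}$ and $n$. The third concerns computation: we show how large a budget importance sampling needs before it sees the changed loss.

The closest work is Frazier, Nott and Drovandi (2021), who show that BSL posteriors can be multimodal under incompatibility. Their Theorem 1 gives the simulated posterior the local shape of the idealized one for any $m\to\infty$. Their Assumption 5 bounds the determinant of the scaled covariance estimate above and below. The sample covariance of Gaussian summaries obeys such bounds only with probability tending to one, and Theorem 3 below shows that the conclusion does not extend to it when $m=O(n)$. Frazier and Drovandi (2021) obtain robustness by adding mean or variance inflation parameters, whereas we study the unmodified method. Frazier, Robert and Rousseau (2020) treat incompatibility in approximate Bayesian computation.

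Several ingredients are known. Mattei (2017) shows that a Gaussian matrix times a Gaussian vector is generalized Laplace, which is the full-covariance case of the representation behind Theorem 2. That theorem uses the saddlepoint method of Daniels (1954); see Butler and Paolella (2008) for other uniform results on quadratic forms. Norms obtained by minimizing over variances are familiar in sparse estimation (Micchelli et al., 2013), and the dual of our norm has the form used by Grave et al. (2011). The condition in Corollary 1 is the null space condition of $\ell_1$ decoding (see Candès and Tao, 2005). Theorem 4 uses the truncation idea of the random energy model (Derrida, 1981); see also Chatterjee and Diaconis (2018).

## 2 Bayesian synthetic likelihood with a working covariance

Let $S_n\in\mathbb R^d$ be the observed summary, with $d$ fixed, and let $\Pi$ be a prior on $\Theta\subset\mathbb R^{d_\theta}$. At $\theta$ we simulate i.i.d. summaries $S^1,\dots,S^m$, independently of the data. Their large-sample mean and covariance are $b(\theta)$ and $\Sigma(\theta)/n$. Write $\hat b_n$ and $\hat\Sigma_n$ for their sample mean and covariance, the latter with divisor $k:=m-1$. Throughout, $m\ge d+1$ and $m$ grows at most polynomially in $n$.

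The working covariance is $\Phi(\hat\Sigma_n)$, where
$$\Phi(V):=T\circ V,$$
$T$ is a fixed, possibly singular, correlation matrix and $\circ$ is the entrywise product. The full covariance has $T=\mathbf 1\mathbf 1^\top$ and the diagonal one has $T=I$. The shrinkage estimator of Warton (2008) has $T=\gamma\mathbf 1\mathbf 1^\top+(1-\gamma)I$. Whitening (Priddle et al., 2022) is covered by transforming the summaries first.

The likelihood estimate is $w:=N\{S_n;\hat b_n,\Phi(\hat\Sigma_n)\}$, taken to be zero if the matrix is singular. With $E_\theta$ denoting expectation over the simulations, pseudo-marginal algorithms (Andrieu and Roberts, 2009) target the BSL posterior
$$\hat\Pi(d\theta\mid S_n)\propto \hat g_n(S_n\mid\theta)\,\Pi(d\theta),\qquad \hat g_n(S_n\mid\theta):=E_\theta(w).$$
The idealized posterior $\Pi(\cdot\mid S_n)$ instead uses $g_n(S_n\mid\theta):=N\{S_n;b(\theta),\Delta(\theta)/n\}$, where $\Delta(\theta):=\Phi\{\Sigma(\theta)\}$. If $S_n\to b_0$, it concentrates on the minimizers of
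$$Q(\theta):=\tfrac12 r(\theta)^\top\Delta(\theta)^{-1}r(\theta),\qquad r(\theta):=b_0-b(\theta).$$

A heuristic calculation with $d=1$ and $\Sigma=1$ suggests why the two can differ. Overestimating the variance by a large factor $\omega$ has probability roughly $e^{-k\omega/2}$ and gives $w\approx e^{-nr^2/(2\omega)}$. The maximum of the product is $e^{-\sqrt{nk}|r|}$, which far exceeds $e^{-nr^2/2}$ when $k\ll n$.

## 3 Asymptotic behavior of BSL under incompatibility

We write $|V|$ for a determinant, $\|\cdot\|$ for the Euclidean or operator norm, and $\preceq$ for the semidefinite order. Positive constants $c,C$ may change between appearances. Set $X_i:=\sqrt n\{S^i-b(\theta)\}$, and let $X$ be a generic copy. Proofs are in the Appendix.

### 3.1 The limit of the BSL posterior

**Assumption 1.** $\Theta$ is compact and is the support of $\Pi$. The maps $b$ and $\Sigma$ are continuous, and $\Sigma(\theta)\succ0$. Also $S_n\to b_0$ in probability, and $r(\theta)\ne0$ for every $\theta$.

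**Assumption 2.** For all $\theta$, all large $n$ and $\|t\|\le c\sqrt n$,
$$\left|\log E_\theta e^{t^\top X}-\tfrac12t^\top\Sigma(\theta)t\right|\le C(1+\|t\|^3)/\sqrt n .$$

**Assumption 3.** Either (a) $S_n$ has a Lebesgue density bounded by $n^C$, or (b) $|\Phi(\hat\Sigma_n)|$ is always either zero or at least $n^{-C}$.

**Assumption 4.** Whenever $\theta_n\to\theta$, the law of $X/\sqrt n$ under $\theta_n$ satisfies a large deviation principle with speed $n$ and rate function $I_\theta$.

Assumption 2 holds for averages of i.i.d. vectors with a uniformly bounded exponential moment, and for sample autocovariances of Gaussian moving averages. Assumption 3 controls nearly singular covariance estimates. Part (b) holds for averages of counts when $T$ is rational. Assumption 4 is used only when $m\asymp n$.

To state the result, put $A(u):=T\circ uu^\top$, so that $u^\top\Phi(V)u=\operatorname{tr}\{A(u)V\}$. Define
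$$\mathcal U_\theta:=\{u:A(u)\prec\Sigma(\theta)^{-1}\},\qquad \Lambda_\theta(u):=-\tfrac12\log|I-\Sigma(\theta)A(u)|,$$
and, for $U\succeq0$,
$$\nu_\theta(y):=\sup_{u\in\mathcal U_\theta}u^\top y,\qquad H_\theta(y;U):=\sup_{u\in\mathcal U_\theta}\left\{u^\top y-\tfrac12u^\top\Phi(U)u-\Lambda_\theta(u)\right\}.$$
The function $\nu_\theta$ is a norm (Lemma 1). Write $H_\theta(y):=H_\theta(y;0)$. Like the loss of Huber (1964), it is approximately quadratic near zero and grows linearly at infinity.

**Theorem 1.** *Let Assumptions 1–3 hold, and define $a_n$ and $J$ as follows.*

*(i) If $m/n\to0$, with fixed $m$ allowed, let $a_n=\sqrt{nk}$ and $J(\theta)=\nu_\theta\{r(\theta)\}$.*

*(ii) If $n/m\to\tau\in(0,\infty)$ and Assumption 4 holds, let $a_n=n$ and*
$$J(\theta)=\inf_{l\ge0,\ x_1,\dots,x_l\in\mathbb R^d}\left[\sum_{i=1}^l I_\theta(x_i)+\frac1\tau H_\theta\Big\{\sqrt\tau\,r(\theta);\ \tau\sum_{i=1}^l x_ix_i^\top\Big\}\right].\tag{1}$$

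*(iii) If $m/n\to\infty$, let $a_n=n$ and $J=Q$.*

*In each case $J$ is continuous and, for every nonempty relatively open $O\subset\Theta$,*
$$a_n^{-1}\log\hat\Pi(O\mid S_n)\to-\Big(\inf_OJ-\min_\Theta J\Big)\quad\text{in probability}.$$
*In particular, the BSL posterior concentrates on the minimizers of $J$.*

**Remark 1.** For the full covariance, $\mathcal U_\theta=\{u:u^\top\Sigma u<1\}$ and $\nu_\theta$ is the Mahalanobis norm. Cases (i) and (iii) then have the same minimizers. For $T=I$, let $\sigma_j^2=\Sigma_{jj}$ and let $\lambda$ be the largest eigenvalue of the correlation matrix of $\Sigma$. Then $\mathcal U_\theta$ lies between the boxes $\max_j\sigma_j|u_j|<\lambda^{-1/2}$ and $\max_j\sigma_j|u_j|<1$, so
$$\lambda^{-1/2}\sum_j|y_j|/\sigma_j\le\nu_\theta(y)\le\sum_j|y_j|/\sigma_j .$$
For uncorrelated summaries this is exactly a weighted $\ell_1$ norm.

The diagonal covariance can therefore ignore incompatible summaries without being told which they are.

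**Corollary 1.** *In case (i), let $T=I$ and $\Sigma(\theta)\equiv\operatorname{diag}(\sigma_j^2)$. Suppose $b_j(\theta_0)=b_{0j}$ for all $j$ outside a set $\mathcal B$, and*
$$\sum_{j\in\mathcal B}\frac{|b_j(\theta)-b_j(\theta_0)|}{\sigma_j}<\sum_{j\notin\mathcal B}\frac{|b_j(\theta)-b_j(\theta_0)|}{\sigma_j}\qquad(\theta\ne\theta_0).$$
*Then the BSL posterior concentrates at $\theta_0$, whatever the values of $b_{0j}$ for $j\in\mathcal B$.*

**Remark 2.** Formula (1) describes two ways to inflate the variance. All simulations may be somewhat overdispersed, or $l$ of them may be gross outliers. If $I_\theta(x)\ge x^\top\Sigma^{-1}x/2$, as for Gaussian summaries, then $l=0$ is optimal because $A(u)\prec\Sigma^{-1}$. Section 4.2 shows that otherwise the outliers can change the limit.

### 3.2 The number of simulations needed

For Gaussian summaries, $\hat g_n$ can be evaluated with a relative error that is uniform over all values of the summary.

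**Theorem 2.** *Suppose $X\sim N\{0,\Sigma(\theta)\}$, with $\Sigma$ continuous and positive definite on a compact $\Theta$, and let $m\ge2d+14$. Put $y=\sqrt{n/k}\,\{s-b(\theta)\}$ and let $u$ solve $\nabla\Lambda_\theta(u)=y$. Uniformly in $s\in\mathbb R^d$, $\theta$ and $n$,*
$$\hat g_n(s\mid\theta)=\Big(\frac n{2\pi}\Big)^{d/2}|\nabla^2\Lambda_\theta(u)|^{-1/2}\exp\left\{-kH_\theta(y)+\tfrac12u^\top\Sigma(\theta)u\right\}\{1+O(1/m)\}.$$

When $\sqrt n\|s-b(\theta)\|$ is bounded, this reduces to the approximation $\hat g_n=g_n\{1+O(1/m)\}$ used by Frazier et al. (2023). It also shows that this approximation is not uniform in $\theta$ and $n$.

**Assumption 5.** $Q$ has a unique minimizer $\theta_*$, which is interior. Near $\theta_*$, $b$ and $\Sigma$ are twice continuously differentiable, and $\Gamma:=\nabla^2Q(\theta_*)\succ0$. The prior has a continuous density that is positive at $\theta_*$.

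Let $Q_n$ be $Q$ with $S_n$ in place of $b_0$, and let $\tilde\theta_n$ minimize it. Write $\simeq$ when the total variation distance between two distributions is $o_p(1)$. Define
$$\psi(\theta):=\tfrac14\operatorname{tr}\Big(\big[\Sigma(\theta)A\{\Delta(\theta)^{-1}r(\theta)\}\big]^2\Big).$$

**Theorem 3.** *Under Assumptions 1, 3 and 5, $\Pi(\cdot\mid S_n)\simeq N\{\tilde\theta_n,(n\Gamma)^{-1}\}$, and the following hold.*

*(i) Suppose each simulated summary is an average of $n$ i.i.d. vectors with mean $b(\theta)$, covariance $\Sigma(\theta)$ and an exponential moment bounded uniformly in $\theta$. If $m/n\to\infty$, then*
$$\hat\Pi(\cdot\mid S_n)\simeq N\{\hat\theta_n,(n\Gamma)^{-1}\},\qquad \hat\theta_n=\tilde\theta_n+\frac nm\left\{\Gamma^{-1}\nabla\psi(\theta_*)+o_p(1)\right\}.$$
*For the full covariance, $\hat\theta_n=\tilde\theta_n$.*

*(ii) Suppose $X\sim N\{0,\Sigma(\theta)\}$ and the full covariance is used. If $m\to\infty$, then*
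$$\hat\Pi(\cdot\mid S_n)\simeq N\{\tilde\theta_n,\omega_n(n\Gamma)^{-1}\},\qquad \omega_n:=\frac12+\Big\{\frac14+\frac{2nQ(\theta_*)}m\Big\}^{1/2}.$$

**Corollary 2.** *In the setting of (i), if $\nabla\psi(\theta_*)\ne0$, then $\hat\Pi(\cdot\mid S_n)\simeq\Pi(\cdot\mid S_n)$ if and only if $m/n^{3/2}\to\infty$. For the full covariance, $m/n\to\infty$ is sufficient for the summaries in (i), and it is necessary in the setting of (ii).*

**Remark 3.** When $m\ll n$, the standard deviation in (ii) has order $(mn)^{-1/4}$. Corollary 2 also reverses the usual comparison of costs: a working covariance adopted to save simulations can need more of them to reach its own idealized posterior. The adjustment of Frazier et al. (2023) rescales draws about their mean, so it does not address the displacement in (i).

### 3.3 Computational efficiency

Since $\hat g_n$ is dominated by rare simulations, a finite computation need not find its maximum. Draw $\theta^1,\dots,\theta^M$ independently from the prior, with $M=M_n\to\infty$. Compute each weight $w_j$ from $m$ fresh simulations, and let $\hat\Pi_M:=\sum_jw_j\delta_{\theta^j}/\sum_jw_j$.

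**Theorem 4.** *Let Assumptions 1–3 hold and $m/n\to0$.*

*(i) If $(\log M)/m\to0$, then $\hat\Pi_M$ concentrates in probability on the minimizers of $Q$.*

*(ii) If $(\log M)/m\to\infty$, then it concentrates in probability on the minimizers of $\nu_\theta\{r(\theta)\}$.*

The threshold does not involve $n$, and for fixed $m$ every diverging budget falls under (ii). If the two sets of minimizers are disjoint, the output in (i) concentrates away from the posterior that the algorithm targets.

## 4 Examples

### 4.1 Toy example

Let $S^i\sim N(\theta\mathbf 1,I/n)$ in $\mathbb R^3$ and $S_n\sim N(b_0,I/n)$, where $b_0=(0,0,\mu)^\top$ and $\mu>0$. Take a uniform prior on $[-\mu,\mu]$. The diagonal working covariance is correct here. The diagonal and full versions thus share one idealized posterior, which concentrates at the mean $\mu/3$.

For $T=I$ and $m\ll n$, Corollary 1 gives concentration at the median $0$. For $n/m\to\tau$, use Remark 2 and $\Lambda(u)=-\frac12\sum_j\log(1-u_j^2)$. The first-order condition is $u_1+u_2+u_3=0$, so $u=(-v,-v,2v)^\top$ with $0<v<1/2$. The limit is
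$$\theta_\tau=\mu\,\frac{1-4v^2}{3-6v^2},\qquad\text{where}\quad\frac v{1-v^2}+\frac{2v}{1-4v^2}=\mu\sqrt\tau .$$
Every point between the median and the mean is therefore the limit for some choice of $m$.

For $m\gg n$ we have $\psi=\frac14\sum_jr_j^4$ and $\Gamma=3$, so the displacement is asymptotic to $-2\mu^3n/(27m)$. To recover the same idealized posterior, the diagonal version needs $m\gg n^{3/2}$, while the full version needs only $m\gg n$.

### 4.2 A skewed summary

Let $d=1$, $\Theta=[-1,1]$ and $S_n\sim N(0,1/n)$, with a uniform prior. The simulated summary is the mean of $n$ copies of
$$-1-\eta\theta^2+(1-\theta^2)^{1/2}Z+\theta(Z'-1),$$
where $Z$ is standard normal, $Z'$ is an independent standard exponential variable and $\eta>0$. Assumptions 1–4 hold, the last by the Gärtner–Ellis theorem. Here $\Sigma=1$ and $r(\theta)=1+\eta\theta^2$, so the posterior concentrates at $0$ both for $m\ll n$ and for $m\gg n$.

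Now let $n/m\to\tau$. Remark 2 and formula (6) below give $J(0)=\tau^{-1/2}-O(\tau^{-1}\log\tau)$ for large $\tau$. At $\theta=1$ we have $I_1(x)=x-\log(1+x)$. Taking one outlier $x=\tau^{-1/4}$ in (1) and using $H(y;U)\le y^2/(2U)$ gives
$$J(1)\le\tfrac12\{1+(1+\eta)^2\}\tau^{-1/2}-\tfrac13\tau^{-3/4}+\tfrac14\tau^{-1}.$$
Choose $\tau$ large and then $\eta$ small. Then $J(1)<J(0)$, so a neighbourhood of $0$ receives vanishing mass. Even with the full covariance, the limit can leave its idealized value and return to it as $m$ increases.

## 5 Discussion

Under incompatibility, the number of simulations and the working covariance jointly define the estimand. The change can be helpful, as in Corollary 1. Theorem 4 shows, however, that sampling from the prior realizes it only when $m$ is small or the budget is very large.

We have not determined the local shape of the posterior for $m=O(n)$ outside Theorem 3(ii). The results do not cover factor covariances or summaries without exponential moments, and Theorem 4 does not cover Markov chain samplers. They also concern the plug-in estimate $w$. For exactly Gaussian summaries, the unbiased density estimator considered by Price et al. (2018) targets the idealized posterior by construction.

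## Appendix A: Proofs and lemmas

We drop $\theta$ from the notation where possible. Let $\bar X$ be the mean of the $X_i$, and set
$$W:=n\hat\Sigma_n,\qquad q(x):=\tfrac12x^\top\Sigma^{-1}x,\qquad R:=\sum_{i=1}^mq(X_i),\qquad V_u:=\{\Sigma^{-1}-A(u)\}^{-1}.$$
Then $kW=\sum_iX_iX_i^\top-m\bar X\bar X^\top$. With $x=\sqrt n\{S_n-b(\theta)\}$,
$$w=(n/2\pi)^{d/2}|\Phi(W)|^{-1/2}\exp\left\{-\tfrac12(x-\bar X)^\top\Phi(W)^{-1}(x-\bar X)\right\}.\tag{2}$$
Choose $\eta_n\to0$ so that $\mathcal E_n:=\{\|S_n-b_0\|\le\eta_n\}$ has probability tending to one. Let $\bar w$ be the expectation of $w1_{\mathcal E_n}$ over $S_n$, with the simulations held fixed. We write $E(Y;\mathcal A)$ for $E(Y1_{\mathcal A})$.

### A.1 Proofs of the main results

**Proof of Theorem 1.** Define $g_n^+(\theta):=E_\theta\bar w$ and $g_n^-(\theta):=\inf_{\|s-b_0\|\le\eta_n}\hat g_n(s\mid\theta)$. It suffices to show that, whenever $\theta_n\to\theta$,
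$$\limsup a_n^{-1}\log g_n^+(\theta_n)\le-J(\theta)\le\liminf a_n^{-1}\log g_n^-(\theta_n).\tag{3}$$
Indeed, $g_n^+\ge P(\mathcal E_n)g_n^-$, so both sequences then converge to $-J(\theta)$. On a compact set, convergence along all convergent sequences implies uniform convergence to a continuous limit. Markov's inequality with $g_n^+$, and the lower bound $g_n^-$ on $\mathcal E_n$, give
$$a_n^{-1}\log\int_O\hat g_n(S_n\mid\theta)\,\Pi(d\theta)\to-\inf_OJ$$
in probability, since $\Pi$ has full support. Subtracting the case $O=\Theta$ proves the theorem.

*Case (i).* Here $m+\log n=o(a_n)$. Apply Lemma 4(a,b) with $\ell=Ka_n$ and $\beta^2=1-\epsilon$. On $\{R>\ell\}$ use the bound $\bar w\le n^C$ from Lemma 3. This gives
$$g_n^+(\theta_n)\le n^C\left[C_\epsilon^m e^{-\sqrt{1-\epsilon}\,a_n\{J(\theta_n)-o(1)\}}+e^{-(1-\epsilon)Ka_n}\right].$$
The function $J$ is continuous by Lemma 1(a). Large $K$ and small $\epsilon$ give the upper bound in (3). Lemma 4(c) with $\ell=a_nJ(\theta)/2$ gives $g_n^-(\theta_n)\ge e^{-(1+\epsilon)a_nJ(\theta)}$, which is the lower bound.

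*Case (iii).* On $\mathcal E_n$ and the event $\mathcal G$ of Lemma 2(d), formula (2) gives
$$|n^{-1}\log w+Q(\theta)|\le C\epsilon+o(1)\quad\text{uniformly in }\theta.\tag{4}$$
The complement of $\mathcal G$ contributes at most $n^CP(\mathcal G^c)$ to $g_n^+$. As $m/n\to\infty$, this is below any prescribed $e^{-K'n}$ once $K$ is large. Since $P(\mathcal G)\to1$, (3) follows.

*Case (ii), preparation.* Put $y=\sqrt\tau\,r(\theta)$. By Lemma 1(b), the maximizer defining $H(y;U)$ lies, for every $U$, in the compact set $\{u:\Lambda(u)\le\nu(y)\}\subset\mathcal U$. On this set $A(u)\preceq\rho_0\Sigma^{-1}$ for some $\rho_0<1$. Take $\delta$ from Lemma 2(b) for some $\rho\in(\rho_0,1)$, and call $X_i$ an outlier if $\|X_i\|>\delta\sqrt n$. By weak convergence and uniform integrability, for each such $u$,
$$Z_n(u):=E_{\theta_n}\big\{e^{X^\top A(u)X/2};\|X\|\le\delta\sqrt n\big\}\to e^{\Lambda(u)}.$$
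The corresponding tilted law converges to $N(0,V_u)$, together with all its moments.

*Case (ii), upper bound.* Fix $K'>J(\theta)$. For large $l_0$ and $K$, each of the following events eventually has probability at most $e^{-K'n}$:

- there are more than $l_0$ outliers;
- some $\|X_i\|$ exceeds $K\sqrt n$;
- $\|\bar X\|>n^{1/4}$.

The first two claims follow from Lemma 2(a) and union bounds. For the third, Assumption 2 at unit vectors gives the bound $2d\exp(Cm-mn^{1/4}/\sqrt d)$. Since $\bar w\le n^C$, we may discard these events. There are polynomially many possible sets of outliers, so assume they are $X_1,\dots,X_l$ with $l\le l_0$.

Fix $x_1,\dots,x_l$ of norm at most $K$. Set $U=\tau\sum_ix_ix_i^\top$, and let $u$ attain $H(y;U)$. Lemma 3 with $t=\sqrt k\,u$ gives
$$\bar w\le\exp\Big\{-\frac n\tau u^\top y+\frac12\sum_{i=1}^mX_i^\top A(u)X_i+o(n)\Big\}.$$
Restrict $(X_1,\dots,X_l)/\sqrt n$ to a small closed neighbourhood of $(x_1,\dots,x_l)$. By Assumption 4 and lower semicontinuity, this eventually has probability at most $\exp[-n\min\{\sum_iI_\theta(x_i),K'\}+n\epsilon]$. On it, the outliers contribute at most $n\{u^\top\Phi(U)u/(2\tau)+\epsilon\}$ to the exponent. Integrating over the other simulations gives $Z_n(u)^{m-l}=e^{n\Lambda(u)/\tau+o(n)}$.

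Since $H\ge0$, the product of these bounds is at most $e^{-n\{J(\theta)-2\epsilon\}+o(n)}$. Finitely many such neighbourhoods cover all remaining outlier values, which proves the upper bound.

*Case (ii), lower bound.* Fix any $x_1,\dots,x_l$ with $\sum_iI_\theta(x_i)<\infty$, and define $U$ and $u$ as above. The event that $\|X_i/\sqrt n-x_i\|<\zeta$ for all $i\le l$ has probability at least $e^{-n\sum_iI_\theta(x_i)-o(n)}$.

Require also that the remaining simulations have empirical mean within $\zeta$ of $0$ and empirical second moment matrix within $\zeta$ of $V_u$. Under the tilted law this has probability tending to one. Its original probability is therefore at least
$$\exp\left[(n/\tau)\{\Lambda(u)-\tfrac12u^\top\Phi(V_u)u-C\zeta-o(1)\}\right].$$
On both events, $\bar X$ is bounded and $\|W-V_u-U\|\le C\zeta+o(1)$. Since $y=\Phi(V_u+U)u$, formula (2) gives $\log w\ge-(n/\tau)\{u^\top y/2+C\zeta+o(1)\}$ on $\mathcal E_n$. Finally,
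$$\tfrac12u^\top y+\tfrac12u^\top\Phi(V_u)u-\Lambda(u)=H(y;U).$$
Let $\zeta\to0$ and optimize over $l$ and the $x_i$. ∎

**Proof of Corollary 1.** By Remark 1, $J(\theta)=\sum_j|r_j(\theta)|/\sigma_j$. By the triangle inequality, $J(\theta)-J(\theta_0)$ is at least the right side of the assumed inequality minus its left side. Hence $\theta_0$ is the unique minimizer. ∎

**Proof of Theorem 2.** Here $\bar X\sim N(0,\Sigma/m)$ is independent of $kW$, which has the law of $\sum_{i=1}^kG_iG_i^\top$ for independent $G_i\sim N(0,\Sigma)$. Take further independent $\xi_i\sim N(0,T)$. Conditioning on $\bar X$ and the $G_i$ shows that $n^{-d/2}\hat g_n(s\mid\theta)$ is the continuous density, at $\sqrt k\,y$, of
$$Y:=\bar X+k^{-1/2}\sum_{i=1}^kG_i\circ\xi_i .$$
Each $G_i\circ\xi_i$ has cumulant generating function $\Lambda$. Tilt the joint law by $e^{\sqrt k\,u^\top Y}$ and put $B=\nabla^2\Lambda(u)$. Then
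$$\hat g_n(s\mid\theta)=n^{d/2}|B|^{-1/2}\exp\Big\{-kH(y)+\frac k{2m}u^\top\Sigma u\Big\}f(0),$$
where $f$ is the tilted density of $B^{-1/2}(Y-\sqrt k\,y)$. By Lemma 1, $u$ and $B^{-1}$ are uniformly bounded. It remains to show that $f(0)=(2\pi)^{-d/2}+O(1/k)$.

Under the tilt, the pairs $(G_i,\xi_i)$ remain independent centred Gaussian vectors, and $G_i\circ\xi_i$ has mean $y$ and covariance $B$. For $z\in\mathbb R^d$, the centred quadratic form $k^{-1/2}z^\top B^{-1/2}(G_i\circ\xi_i-y)$ therefore has the law of $\sum_j\mu_j(\chi^2_{1,j}-1)$, with independent terms and $2\sum_j\mu_j^2=\|z\|^2/k$. Its log characteristic function at $1$ is
$$-\tfrac14\sum_j\log(1+4\mu_j^2)+\mathrm i\sum_j\{\tfrac12\arctan(2\mu_j)-\mu_j\}.$$
The independent Gaussian term $B^{-1/2}\bar X$ has tilted mean $O(k^{-1/2})$ and covariance $O(k^{-1})$. So the characteristic function of $f$ is $e^{-\alpha(z)+\mathrm i\gamma(z)}$, where
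$$|\alpha-\tfrac12\|z\|^2|+\gamma^2\le\frac{C(1+\|z\|^6)}k,\qquad \min(\alpha,\tfrac12\|z\|^2)\ge\frac k4\log\Big(1+\frac{2\|z\|^2}k\Big).$$
The second bound uses $\prod_j(1+4\mu_j^2)\ge1+4\sum_j\mu_j^2$. It follows that
$$|e^{-\alpha}\cos\gamma-e^{-\|z\|^2/2}|\le Ck^{-1}(1+\|z\|^6)(1+2\|z\|^2/k)^{-k/4}.$$
The last factor decreases in $k$, and the right side is integrable at $k=2d+13$. Fourier inversion completes the proof. ∎

**Proof of Theorem 3.** We use the following form of Laplace's method. Suppose $\theta_n\to\theta_*$, $\lambda_n\to\infty$ and, for all $\theta$ and $z$,
$$F_n(\theta)-F_n(\theta_n)\ge c\|\theta-\theta_n\|^2,\qquad \lambda_n\{F_n(\theta_n+z/\sqrt{\lambda_n})-F_n(\theta_n)\}\to\tfrac12z^\top\Gamma z .$$
Suppose also that $0\le h_n\le C$ and that $h_n(\theta_n+z/\sqrt{\lambda_n})$ tends to a positive constant. By dominated convergence, the density proportional to $h_ne^{-\lambda_nF_n}$ is then within $o(1)$ of $N\{\theta_n,(\lambda_n\Gamma)^{-1}\}$ in total variation.

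The conditions on $F_n$ hold at its minimizer if $F_n\to Q$ uniformly on $\Theta$ and in $C^2$ near $\theta_*$. We apply this along subsequences on which $S_n\to b_0$ almost surely. Taking $F_n=Q_n$ proves the claim for the idealized posterior.

*Part (i), the likelihood.* Let $\tau=n/k\to0$, $x=\sqrt n\{S_n-b(\theta)\}$ and $y=x/\sqrt k$. Take $\mathcal G$ from Lemma 2(d), with $\epsilon$ below half the smallest eigenvalue of every $\Sigma(\theta)$. We claim that, uniformly in $\theta$ and on $\mathcal E_n$,
$$E_\theta(w;\mathcal G)=(n/2\pi)^{d/2}|\Delta|^{-1/2}e^{-kH(y)}\{1+o(1)\}.\tag{5}$$
Let $u$ attain $H(y)$ and set $t=\sqrt k\,u$. By Lemma 1(b), $x=\Phi(V_u)t$, $\|u\|=O(\sqrt\tau)$ and $\|t\|=O(\sqrt n)$. Completing the square, the exponent in (2) equals $-t^\top x+\sum_if(X_i)-D$, where
$$f(X):=\frac{t^\top X}m+\frac12X^\top A(u)X,\qquad D:=\frac12\varepsilon^\top\Phi(W)^{-1}\varepsilon+\frac m2\bar X^\top A(u)\bar X\ge0,$$
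and $\varepsilon:=\Phi(V_u-W)t-\bar X$. Put $Z=E\{e^{f(X)};\|X\|\le K\sqrt n\}$, and let $\tilde E$ refer to i.i.d. draws from the corresponding tilted law. Then
$$E_\theta(w;\mathcal G)=(n/2\pi)^{d/2}e^{-t^\top x}Z^m\,\tilde E\{|\Phi(W)|^{-1/2}e^{-D};\mathcal G\}.$$

For $G\sim N(0,\Sigma)$ we have $\log Ee^{f(G)}=\Lambda(u)+t^\top V_ut/(2m^2)$, and the tilted law of $G$ is $N(V_ut/m,V_u)$. Lemma 5 therefore gives $m\log Z=k\Lambda(u)+O(\tau)$. It also shows that the tilted mean and second moment of $X$ are $o(n^{-1/2})$ and $V_u+o(n^{-1/2})$.

The tilted fourth moments are bounded and $m/n\to\infty$. By Chebyshev's inequality, $\sqrt n(\|\bar X\|+\|W-V_u\|)\to0$ in tilted probability. Hence $D\to0$, $W\to\Sigma$, and $\mathcal G$ has tilted probability tending to one. The integrand is bounded on $\mathcal G$, so (5) follows.

Since $kH(y)\le Cn$, the prior integral of (5) is at least $e^{-C'n}$, with $C'$ independent of $K$. For large $K$, Lemmas 2(d) and 3 and Markov's inequality make the integrated contribution of $\mathcal G^c$ negligible in comparison. We may therefore replace $\hat g_n$ by (5).

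*Part (i), the centre.* Set $F_n=kH(y)/n$. Substituting $u=\sqrt\tau\,v$ gives
$$F_n(\theta)=\sup_v\Big[v^\top\{S_n-b(\theta)\}-\sum_{j\ge1}\frac{\tau^{j-1}}{2j}\operatorname{tr}\big[\{\Sigma A(v)\}^j\big]\Big].$$
The objective is concave in $v$. On bounded sets it is analytic in $(v,\tau,S_n-b,\Sigma)$ near $\tau=0$, where its Hessian in $v$ is $-\Delta$. By the implicit function theorem,
$$F_n=Q_n-\tau\psi_n+O(\tau^2),$$
where $\psi_n$ is $\psi$ with $S_n$ in place of $b_0$. This holds uniformly on $\Theta$, and in $C^2$ near $\theta_*$. Laplace's method applies at the minimizer $\hat\theta_n$ of $F_n$. Subtracting the first-order conditions gives
$$\{\Gamma+o_p(1)\}(\hat\theta_n-\tilde\theta_n)=\tau\{\nabla\psi(\theta_*)+o_p(1)\}.$$
For the full covariance, (6) below shows that $F_n$ is an increasing function of $Q_n$, so the minimizers coincide.

*Part (ii).* For the full covariance, $\Lambda(u)=-\frac12\log(1-u^\top\Sigma u)$. Writing $\omega=(1-u^\top\Sigma u)^{-1}$, the saddlepoint equation is $y=\omega\Sigma u$. Hence
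$$\omega=\tfrac12+(\tfrac14+y^\top\Sigma^{-1}y)^{1/2},\qquad H(y)=\omega-1-\tfrac12\log\omega,\qquad|\nabla^2\Lambda(u)|=|\Sigma|\,\omega^d(2\omega-1).\tag{6}$$
Here $y^\top\Sigma^{-1}y=2nQ_n(\theta)/k$. Thus $kH(y)$ is a function of $Q_n(\theta)$ with derivative $n/\omega$.

By incompatibility, $Q_n$ is eventually bounded above and away from zero. So is $\omega/\omega_n$, and this ratio tends to one as $\theta\to\theta_*$ and $n\to\infty$. By the mean value theorem, the Laplace conditions hold with $\lambda_n=n/\omega_n$, $F_n=kH(y)/\lambda_n$ and $\theta_n=\tilde\theta_n$. The prior density and the remaining factors in Theorem 2, divided by their values at $\tilde\theta_n$, form an admissible $h_n$. ∎

**Proof of Corollary 2.** The normal approximations to the two posteriors merge in (i) exactly when $\sqrt n(\hat\theta_n-\tilde\theta_n)=o_p(1)$. They merge in (ii) exactly when $\omega_n\to1$. ∎

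**Proof of Theorem 4.** *Part (i).* By Lemma 2(d) with $K=1$ and a union bound, $\mathcal G$ holds for all $M$ draws with probability tending to one. Then (4) gives $\max_j|n^{-1}\log w_j+Q(\theta^j)|=o_p(1)$. Also $\min_jQ(\theta^j)\to\min Q$ in probability. Since $\log M=o(n)$, the draws with $Q(\theta^j)\ge\min Q+\delta$ carry a vanishing share of the weight, for each $\delta>0$.

*Part (ii).* Use $a_n$ and $J$ from Theorem 1(i), and let $J_*=\min J>0$. Fix $\kappa>1$ and $F=\{\theta:J(\theta)\ge\kappa J_*\}$. Set
$$\ell=\min(\log M,\ a_nJ_*/2),\qquad\beta=a_nJ_*/(2\ell)\ge1 .$$
Then $m=o(\ell)$, and $\beta^2\ell\ge a_nJ_*/2$ dominates $m+\log n$. Let $0<\epsilon\le1/8$.

Apply Lemma 4(c) at a minimizer of $J$, with $(1-2\epsilon)\ell$ in place of $\ell$. Each draw independently realizes the event there with probability at least $ce^{-(1-\epsilon)\ell}$. The expected number of such draws diverges. With probability tending to one their proportion is at least $e^{-\ell}$, and so
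$$M^{-1}\sum_jw_j\ge\exp\{-\ell-(1+4\epsilon)\beta^2\ell\}.\tag{7}$$

We next show that, with probability tending to one,
$$M^{-1}\sum_{j:\theta^j\in F}w_j\le\exp\{-\ell-(2\kappa-1-3\epsilon)\beta^2\ell\}.\tag{8}$$
For those $n$ with $\beta=1$, this follows from Markov's inequality and the uniform upper bound on $g_n^+$.

For the other $n$ we have $\ell=\log M$. By Lemma 4(a), all draws have $R\le(1+2\epsilon)\ell$ with probability tending to one. On that event,
$$\beta^2R\le(1-\epsilon)R+(\beta^2-1+2\epsilon\beta^2)\ell .$$
For $\theta\in F$ we have $\beta a_nJ(\theta)\ge2\kappa\beta^2\ell$. Lemma 4(a,b) then gives
$$E_\theta\{\bar w;R\le(1+2\epsilon)\ell\}\le\exp[-\ell-\{2\kappa-1-2\epsilon-o(1)\}\beta^2\ell],$$
and Markov's inequality proves (8). If $7\epsilon<2(\kappa-1)$, the ratio of (8) to (7) tends to zero. ∎

### A.2 Lemmas

**Lemma 1.** *(a) The set $\mathcal U_\theta$ is the open unit ball of a norm that varies continuously with $\theta$. Its elements satisfy $\|u\|^2\le\operatorname{tr}\Sigma^{-1}$.*

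*(b) On $\mathcal U$, $\nabla\Lambda(u)=\Phi(V_u)u$ and $\nabla^2\Lambda(u)\succeq\Phi(V_u)\succeq\lambda_{\min}(\Sigma)I$. The supremum defining $H(y;U)$ is attained at a unique $u$, which satisfies $y=\Phi(V_u+U)u$ and $\Lambda(u)\le\nu(y)$.*

*(c) For $r\neq0$ and $\epsilon>0$, there is $V\succ0$ with $\operatorname{tr}(\Sigma^{-1}V)=1$ and $r^\top\Phi(V)^{-1}r\le(1+\epsilon)\nu(r)^2$.*

*Proof.* (a) Since $A(u)=\operatorname{diag}(u)T\operatorname{diag}(u)$, the norm is $\|T^{1/2}\operatorname{diag}(u)\Sigma^{1/2}\|$. Also $\operatorname{tr}A(u)=\|u\|^2$.

(b) For $G\sim N(0,\Sigma)$ we have $e^{\Lambda(u)}=E\exp\{u^\top\Phi(GG^\top)u/2\}$, and the tilted law of $G$ is $N(0,V_u)$. Differentiation gives the gradient. It also shows that the Hessian is $\Phi(V_u)$ plus the tilted covariance of $\Phi(GG^\top)u$. By the Schur product theorem $\Phi$ preserves the semidefinite order, and $\Phi(I)=I$, which gives the lower bound.

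Since $\Lambda$ is strictly convex and diverges at the boundary, the maximizer is unique and solves the first-order condition. Comparison with $u=0$ gives $\Lambda(u)\le u^\top y\le\nu(y)$.

(c) Let $u$ attain $H(y)$ for $y=\rho r$, $\rho>0$. Then $y^\top\Phi(V_u)^{-1}y=u^\top y\le\rho\nu(r)$ and $\operatorname{tr}(\Sigma^{-1}V_u)=d+u^\top y$. Dividing $V_u$ by this trace gives $r^\top\Phi(V)^{-1}r\le\nu(r)\{\nu(r)+d/\rho\}$. Take $\rho$ large. ∎

**Lemma 2.** *Under Assumptions 1 and 2, the following hold. Inequalities are for large $n$ and are uniform in $\theta$.*

*(a) $P(\|X\|>s)\le Ce^{-c\min(s^2,s\sqrt n)}$. Along $\theta_n\to\theta$, $X\Rightarrow N\{0,\Sigma(\theta)\}$.*

*(b) For $\rho<1$ there is $\delta>0$ with $E\{e^{\rho q(X)};\|X\|\le\delta\sqrt n\}\le C_\rho$.*

*(c) If $\theta_n\to\theta$, $\ell\to\infty$ and $\ell=o(n)$, then $P(\|X/\sqrt\ell-x\|<\zeta)\ge e^{-\ell\{q(x)+o(1)\}}$ for each $x$ and $\zeta>0$.*

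*(d) For $\epsilon>0$ and $K\ge1$, let $\mathcal G=\{\|W-\Sigma\|+\|\bar X\|\le\epsilon,\ \max_i\|X_i\|\le K\sqrt n\}$. Then*
$$P(\mathcal G^c)\le C_{\epsilon,K}e^{-c_{\epsilon,K}m}+Cme^{-cKn}.$$

*Proof.* Part (a) follows from Chernoff's bound and convergence of moment generating functions.

For (b), let $v$ be a unit vector. Assumption 2 with $t=s\Sigma^{-1/2}v$ gives $P(v^\top\Sigma^{-1/2}X>s)\le C\exp(-s^2/2+Cs^3/\sqrt n)$ for $s\le c\sqrt n$. Fix $\rho'\in(\rho,1)$. A sufficiently fine finite net of unit vectors gives $P\{q(X)>s\}\le Ce^{-\rho's}$ for $s\le\delta'n$, with $\delta'$ small. Integrate this bound.

For (c), $\ell^{-1}\log Ee^{\sqrt\ell\,t^\top X}\to t^\top\Sigma t/2$ for every $t$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) says that a finite, differentiable limit of this kind implies a large deviation principle whose rate is its Legendre transform, here $q$.

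For (d), part (a) shows that $\tilde X=X1\{\|X\|\le K\sqrt n\}$ is uniformly sub-Gaussian for fixed $K$. Its mean and second moment converge uniformly to $0$ and $\Sigma$. Apply Bernstein's inequality to the entries of $\tilde X$ and $\tilde X\tilde X^\top$, and use (a) to bound the probability of any truncation. ∎

**Lemma 3.** *Under Assumption 3, for every $t\in\mathbb R^d$,*
$$\bar w\le n^C\exp\left\{-t^\top(\sqrt n\,r-\bar X)+\tfrac12t^\top\Phi(W)t+\eta_n\sqrt n\|t\|\right\}.$$
*In particular, $\bar w\le n^C$.*

*Proof.* On $\mathcal E_n$, the vector $z=\sqrt n(S_n-\hat b_n)$ lies in the half-space $t^\top z\ge t^\top(\sqrt n\,r-\bar X)-\eta_n\sqrt n\|t\|$. Under (a), $\bar w$ is at most $n^C$ times the $N\{0,\Phi(W)\}$ probability of that half-space, and Chernoff's bound applies. Under (b), use (2) and $z^\top\Phi(W)^{-1}z\ge2t^\top z-t^\top\Phi(W)t$. ∎

**Lemma 4.** *In the setting of Theorem 1(i), let $m=o(\ell)$, $\ell=O(a_n)$ and $0<\epsilon<1$. For large $n$ the following hold, with (a) and (b) uniform in $\theta$.*

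*(a) $E\{e^{(1-\epsilon)R};R\le\ell\}\le C_\epsilon^m$ and $P(R>\ell)\le e^{-(1-\epsilon)\ell}$.*

*(b) On $\{R\le\ell\}$, for all $\beta>0$, $\bar w\le n^C\exp[-\beta a_n\{J(\theta)-o(1)\}+\beta^2R]$. The $o(1)$ term is deterministic and free of $\beta$.*

*(c) Each $\theta_1$ has a fixed neighbourhood with the following property. For every $\theta$ in it, there is an event for the simulations, of probability at least $e^{-(1+\epsilon)\ell}$, on which*
$$w\ge\exp\{-(1+\epsilon)a_n^2J(\theta_1)^2/(4\ell)\}\quad\text{whenever }\mathcal E_n\text{ holds}.$$

*Proof.* (a) Take $\delta$ from Lemma 2(b) with $\rho=1-\epsilon/2$. Since $\ell=o(n)$, $R\le\ell$ implies $\max_i\|X_i\|\le\delta\sqrt n$, which gives the first bound. The second follows from $P(R>\ell)\le C_\rho^me^{-\rho\ell}+Cme^{-cn}$.

(b) Let $u$ in the closure of $\mathcal U$ attain $\nu(r)$, and use Lemma 3 with $t=\beta\sqrt k\,u$. Then
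$$\tfrac12t^\top\Phi(W)t\le\tfrac12\beta^2\operatorname{tr}(\Sigma^{-1}kW)\le\beta^2R.$$
Also $\|\bar X\|^2\le C\ell=o(n)$ and $u$ is bounded.

(c) Take $V$ from Lemma 1(c) at $\theta_1$, with $\epsilon/2$ in place of $\epsilon$. A linear image of a regular simplex gives $x_1,\dots,x_{d+1}$ with $\sum_ix_i=0$ and $\sum_ix_ix_i^\top=2V$. Thus $\sum_iq(x_i)=1$ at $\theta_1$.

Require $\|X_i/\sqrt\ell-x_i\|<\zeta$ for $i\le d+1$, and $\|X_i\|\le C_0$ otherwise, where $P(\|X\|\le C_0)\ge1/2$. By Lemma 2(c), this has probability at least $2^{-m}e^{-\{1+o(1)\}\ell}$ along every sequence $\theta_n\to\theta_1$. The probability bound therefore holds on some neighbourhood for all large $n$, since otherwise a sequence would violate it.

On this event, $kW$ dominates the scatter matrix of the first $d+1$ points about their own mean. Hence $kW\succeq2\ell(1-C\zeta)V$. Moreover $\|\bar X\|=o(\sqrt n)$ and $|\Phi(W)|\le n^C$. Substitute these bounds into (2), with $\zeta$ and the neighbourhood small, and use $\log n=o(a_n^2/\ell)$. ∎

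**Lemma 5.** *In the setting of Theorem 3(i), let $\tau=n/k$ and $f(x)=a^\top x+x^\top Bx/2$, where $0\preceq B\preceq C\tau I$ and $\|a\|\le C\tau/\sqrt n$. Let $G\sim N(0,\Sigma)$, fix $K\ge1$, and let $p$ be a monomial of degree at most two. Uniformly in $\theta$, $a$ and $B$,*
$$E\{p(X)e^{f(X)};\|X\|\le K\sqrt n\}-E\{p(G)e^{f(G)}\}=O(\sqrt{\tau/n}).$$
*For $p=1$ the difference is $O(\tau^2/n)$. The first expectation is bounded for monomials of any fixed degree.*

*Proof.* The last claim holds because the truncated $X$ is uniformly sub-Gaussian and $\tau\to0$.

Let $\xi\sim N(a,B)$ be independent of $X$ and $G$, so that $e^{f(x)}=Ee^{\xi^\top x}$. In $E\{p(X)e^{\xi^\top X}\}$, we may replace the restriction $\|X\|\le K\sqrt n$ by $\|\xi\|\le n^{1/6}$ at a cost $O(e^{-cn^{1/3}})$. This follows from the Cauchy–Schwarz inequality, the tail bounds for $\xi$ and $X$, and the boundedness of
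$$E\{p(X)^2e^{2\xi^\top X};\|X\|\le K\sqrt n\}\quad\text{and}\quad E\{e^{2\xi^\top X};\|\xi\|\le n^{1/6}\}.$$
The same restriction on $\xi$ can be inserted in or removed from the Gaussian expectations below at the same cost. The cost is $o(\tau^2/n)$, because $m$ grows at most polynomially.

Write $\log Ee^{\xi^\top X}=\xi^\top\Sigma\xi/2+\rho_n(\xi)$, with $\xi$ held fixed. For $\|\xi\|\le n^{1/6}$, Taylor expansion of the cumulant generating function of one summand gives
$$\rho_n(\xi)=n^{-1/2}p_3(\xi)+O(\|\xi\|^4/n),\qquad\|\nabla^j\rho_n(\xi)\|\le Cn^{-1/2}\|\xi\|^{3-j}\quad(j=0,1,2),$$
where $p_3$ is a homogeneous cubic with bounded coefficients. Differentiating the moment generating function shows that, given such a $\xi$,
$$\left|E\{p(X)e^{\xi^\top X}\}-E\{p(G)e^{\xi^\top G}\}\right|\le Cn^{-1/2}\|\xi\|e^{C\|\xi\|^2}.$$
Integration over $\xi$ gives the first claim.

For $p=1$, the conditional difference is
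$$n^{-1/2}p_3(\xi)e^{\xi^\top\Sigma\xi/2}+O\big(n^{-1}\|\xi\|^4e^{C\|\xi\|^2}\big).$$
The remainder has expectation $O(\tau^2/n)$. The first term is odd in $\xi$, so it has expectation zero when $a=0$. By the mean value theorem, its expectation in general is $O(n^{-1/2}\|a\|\tau)=O(\tau^2/n)$. ∎
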